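\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\betahat}{\hat{\beta}_n}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Concentration of LIME for Text Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LIME explains the prediction of a text model by fitting a linear surrogate to randomly perturbed documents.
Its output is therefore random.
Mardaoui and Garreau proved that this output concentrates around an explicit vector, by inverting a covariance matrix in closed form and estimating the entries of the inverse.
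In this paper, we prove their theorem in less than a page, with a smaller sample size.
The covariance matrix is controlled by looking only at documents with at most one word, and the only concentration tool is the scalar Hoeffding inequality.
With some additional work, we also show that the sample size can be chosen independently of the bandwidth.
\end{abstract}

\section{Introduction}

Models for natural language are usually too large to be inspected directly, and a common way to study one of their predictions is to watch how it changes when the input is modified.
LIME \citep{ribeiro} is a widely used method of this kind.
Given a model $f$ and a document $\xi$ with $d$ distinct words, it
\begin{enumerate}
\item[(i).] draws $n$ documents by removing random words from $\xi$;
\item[(ii).] evaluates $f$ on each of them;
\item[(iii).] weights each one by its proximity to $\xi$, at a scale given by a bandwidth $\nu$;
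\item[(iv).] regresses the predictions on the presence of the words, and returns the coefficients $\betahat$.
\end{enumerate}
Two runs of LIME give two different answers.
The main theorem of \citet{mg} states that, for large $n$, both are likely to be close to an explicit vector $\beta^f$.
The rest of their analysis relies on this fact, and our purpose is to give it a short proof.

\paragraph{Contributions.}
\begin{itemize}
\item We give \textbf{an elementary proof of the concentration of $\betahat$}, under the original assumptions and with a smaller sample size (Theorem~\ref{th:main}). It consists of two short lemmas and computes no entry of the covariance matrix or of its inverse.
\item We recover \textbf{the expression of $\beta^f$} by solving a $2\times 2$ linear system (Proposition~\ref{prop:beta}).
\item As a complement, we show that \textbf{the factor $d^9$ in the original bound can be lowered to $d^2$} or, alternatively, that \textbf{its factor $\e^{10/\nu^2}$ can be removed} (Theorem~\ref{th:refined}).
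\end{itemize}

\paragraph{Related work.}
The closest work is \citet{mg}, to whom the theorem and the formula for $\beta^f$ are due.
They compute the covariance matrix and its inverse, and bound the denominator of the inverse from below with a refined Cauchy--Schwarz inequality \citep{filipovski}.
They then estimate the numerators, and conclude with a matrix Hoeffding inequality and a perturbation lemma, both taken from the study of tabular data by \citet{gvl}.
Later analyses of LIME for images follow the same plan \citep{gm,glime}.
We know of no other proof for text data.

Comparing the empirical normal equations with their expectation is classical, and our proof shares this step with the papers above.
Lemma~\ref{lem:ls} is an elementary version of it.
Sharper versions rest on matrix concentration and take a bound on the conditioning of the design as a hypothesis \citep{cdl,hkz}.
Our main simplification, Lemma~\ref{lem:sigma}, is in the proof of such a bound.

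Two further ideas are borrowed for Theorem~\ref{th:refined}(ii).
\citet{mw} observed that the leverage scores of the KernelSHAP regression depend only on the size of the subset, and that drawing this size uniformly balances them.
Lemma~\ref{lem:leverage} is an analogue for LIME.
\citet{lcl} relate LIME with a small bandwidth to leave-one-out explanations, and Lemma~\ref{lem:response} is in this spirit.

\section{LIME for text data}
\label{sec:lime}

We work in the setting of \citet{mg}, which this section recalls.
The norm $\norm{\cdot}$ is Euclidean.

\subsection{TF-IDF transform}

The real-valued model $f$ sees a document $x$ through its normalized TF-IDF $\phi(x)$, a point of the unit sphere $S^{D-1}$ of $\R^D$.
The formula for $\phi$ plays no role here.
We only use that $|f(\phi(x))|\leq M$ whenever $|f|\leq M$ on $S^{D-1}$.
As in the original proof, which takes $\norm{\phi(x)}=1$ almost surely, this includes the empty document.
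If one prefers to map the empty document to $0$, then $M$ should bound $|f(0)|$ as well.

\subsection{Sampling}

Number the distinct words of $\xi$ from $1$ to $d$.
Draw $s$ uniformly in $\{1,\ldots,d\}$, and then a uniform subset of $s$ words.
The perturbed document $x$ is $\xi$ with all occurrences of these words deleted.
Let $z_j=1$ if word $j$ remains and $z_j=0$ otherwise, and set
\[
Z:=(1,z_1,\ldots,z_d)^\top,\qquad y:=f(\phi(x)).
\]
Coordinates in $\R^{d+1}$ are numbered from $0$ to $d$, with $0$ standing for the intercept.

\subsection{Weights}

The weight of $x$ is a Gaussian function of the cosine distance between $(z_1,\ldots,z_d)$ and $(1,\ldots,1)$.
Explicitly, for a bandwidth $\nu>0$,
\[
\pi:=\psi(s/d),\qquad\text{where}\quad \psi(t):=\exp\left(-\frac{(1-\sqrt{1-t})^2}{2\nu^2}\right).
\]
In particular, $\kappa\leq\pi\leq 1$ with $\kappa:=\e^{-1/(2\nu^2)}$.

\subsection{Surrogate model}

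Let $(Z_i,\pi_i,y_i)$, $1\leq i\leq n$, be independent copies of $(Z,\pi,y)$.
Like the original theorem, our results concern the surrogate without regularization or feature selection,
\begin{equation}
\label{eq:lime}
\betahat\in\operatorname*{arg\,min}_{\beta\in\R^{d+1}}\ \sum_{i=1}^n\pi_i\bigl(y_i-\beta^\top Z_i\bigr)^2 .
\end{equation}
They hold for any choice of minimizer.
We assume $d\geq2$ throughout, as does the original proof.
When $d=1$, every sample is the empty document and there is no randomness in Eq.~\eqref{eq:lime}.

\section{Main results}

The result has two parts: the concentration of $\betahat$ (Section~\ref{sec:concentration}) and the expression of its limit (Section~\ref{sec:expression}).
Both involve the weighted covariance matrix and the weighted responses,
\[
\Sigma:=\E[\pi ZZ^\top]\qquad\text{and}\qquad\Gamma:=\E[\pi yZ].
\]

\subsection{Concentration of $\betahat$}
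\label{sec:concentration}

\begin{theorem}[Concentration of $\betahat$]
\label{th:main}
Let $|f|\leq M$ on $S^{D-1}$, $0<\epsilon<M$, and $0<\eta<1$.
Then $\Sigma$ is invertible, and $\beta^f:=\Sigma^{-1}\Gamma$ satisfies $\Prob(\norm{\betahat-\beta^f}\geq\epsilon)\leq\eta$ as soon as
\[
n\geq 3^7M^2d^8\e^{\frac{3}{2\nu^2}}\,\frac{\log\frac{3d}{\eta}}{\epsilon^2}.
\]
\end{theorem}

\citet{mg} reach the same conclusion, for the same vector $\beta^f$, when
\[
n\geq\max\left\{2^9\cdot70^4M^2d^9\e^{\frac{10}{\nu^2}},\ 2^9\cdot70^2Md^5\e^{\frac{5}{\nu^2}}\right\}\frac{\log\frac{8d}{\eta}}{\epsilon^2}.
\]
The first term of the maximum already gives a larger threshold than ours.
Hence Theorem~\ref{th:main} contains their theorem, numerical constants included.

\subsection{Expression of $\beta^f$}
\label{sec:expression}

We keep the coefficients introduced by \citet{mg}.

\begin{definition}[$\alpha$ and $\sigma$ coefficients]
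Set $\alpha_0:=\E[\pi]$, $\alpha_1:=\E[\pi z_1]$, $\alpha_2:=\E[\pi z_1z_2]$, and
\[
\sigma_0:=(d-1)\alpha_2+\alpha_1,\qquad c_d:=\alpha_0\sigma_0-d\alpha_1^2,
\]
\[
\sigma_1:=-\alpha_1,\qquad
\sigma_2:=\frac{c_d+\alpha_1^2-\alpha_0\alpha_2}{\alpha_1-\alpha_2},\qquad
\sigma_3:=\frac{\alpha_1^2-\alpha_0\alpha_2}{\alpha_1-\alpha_2}.
\]
\end{definition}

\begin{proposition}[Expression of $\beta^f$]
\label{prop:beta}
We have $\alpha_1>\alpha_2$ and $c_d>0$.
Moreover, for $1\leq j\leq d$,
\begin{align*}
\beta^f_0&=c_d^{-1}\Bigl\{\sigma_0\E[\pi y]+\sigma_1\sum_{k=1}^d\E[\pi z_ky]\Bigr\},\\
\beta^f_j&=c_d^{-1}\Bigl\{\sigma_1\E[\pi y]+\sigma_2\E[\pi z_jy]+\sigma_3\sum_{1\leq k\leq d,\ k\neq j}\E[\pi z_ky]\Bigr\}.
\end{align*}
\end{proposition}

This is their Proposition~2, together with the intercept.
It is not used in the proof of Theorem~\ref{th:main}.

\subsection{Sketch of the proof}

The difficulty is to bound $\Sigma^{-1}$.
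Doing so entry by entry requires a lower bound on $c_d$, which is a difference of two positive terms.
We look instead at $v^\top\Sigma v=\E[\pi(v^\top Z)^2]$.
This is a sum of non-negative terms, one for each document, so we may discard as many as we like.
\textbf{The empty document and the $d$ one-word documents are enough}: on them $v^\top Z$ equals $v_0$ and $v_0+v_j$, and these values determine $v$.
Each of these documents has probability at least $1/d^2$, which bounds the smallest eigenvalue of $\Sigma$ from below.

It remains to apply Hoeffding's inequality to each coefficient of the normal equations.
The complete proof is in Sections~\ref{sec:sigma} and~\ref{sec:proof-concentration} of the supplementary material.

\section{Dependency in $d$ and $\nu$}

\citet{mg} name the growth of their bound in $d$ and $1/\nu$ as its main limitation.
Either one can be reduced with no further concentration argument.

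\begin{theorem}[Long documents and small bandwidths]
\label{th:refined}
Theorem~\ref{th:main} remains true if the condition on $n$ is replaced by either of
\[
\text{(i)}\quad n\geq 81\cdot12^3M^2d^2\e^{\frac{3}{2\nu^2}}\,\frac{\log\frac{3d}{\eta}}{\epsilon^2},
\qquad\qquad
\text{(ii)}\quad n\geq 18^3M^2d^9\,\frac{\log\frac{3d}{\eta}}{\epsilon^2}.
\]
\end{theorem}

By (ii), \textbf{a single sample size, polynomial in $d$, works for all bandwidths}.
This statement is specific to Eq.~\eqref{eq:lime}: a fixed ridge penalty would dominate the fit once the weights are small enough \citep[see][for images]{glime}.

\section{Conclusion}

The concentration of LIME for text data follows from Hoeffding's inequality and from the fact that $d+1$ reasonably likely documents determine the surrogate model.
Our sample sizes remain far above those used in practice, and we do not claim that the exponents are optimal.
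We leave open the best power of $d$ that is valid uniformly in the bandwidth.

\newpage
\appendix

\begin{center}
{\Large Supplementary material}
\end{center}

\section*{Organization of the supplementary material}

Sections~\ref{sec:sigma} and~\ref{sec:proof-concentration} prove Theorem~\ref{th:main}, and Section~\ref{sec:proof-beta} proves Proposition~\ref{prop:beta}.
Section~\ref{sec:additional} is needed only for Theorem~\ref{th:refined}.
The one result that we quote is the inequality of \citet{hoeffding}: if $U$ is the average of $n$ independent random variables with values in $[-1,1]$, then $\Prob(|U-\E U|\geq t)\leq2\e^{-nt^2/2}$ for all $t>0$.

\paragraph{Notation.}
For a symmetric matrix $A$, we write $A\succeq\mu I$ when $v^\top Av\geq\mu\norm{v}^2$ for all $v$.
If $\mu>0$, this implies that $A$ is invertible and that $\norm{Av}\geq\mu\norm{v}$.

\section{The study of $\Sigma$}
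\label{sec:sigma}

\begin{lemma}[Lower bound on $\Sigma$]
\label{lem:sigma}
We have $\Sigma\succeq\frac{\kappa}{3d^2}I$.
\end{lemma}

\begin{proof}
With probability $1/d$ no word remains, and then $v^\top Z=v_0$.
With probability $1/d^2$ only word $j$ remains, and then $v^\top Z=v_0+v_j$.
Discarding all other outcomes and using $\pi\geq\kappa$, we get
\[
v^\top\Sigma v=\E[\pi(v^\top Z)^2]
\geq\frac{\kappa}{d^2}\sum_{j=1}^d\bigl(v_0^2+(v_0+v_j)^2\bigr)
\geq\frac{\kappa}{3d^2}\sum_{j=1}^d\bigl(v_0^2+v_j^2\bigr)
\geq\frac{\kappa}{3d^2}\norm{v}^2,
\]
where the second inequality comes from $v_j^2\leq2v_0^2+2(v_0+v_j)^2$.
\end{proof}

\section{The study of $\beta^f$}

\subsection{Concentration of $\betahat$}
\label{sec:proof-concentration}

\begin{lemma}[Least squares with bounded data]
\label{lem:ls}
Let $(u_i,b_i)$, $1\leq i\leq n$, be independent copies of a random pair $(u,b)\in[-1,1]^{d+1}\times[-B,B]$.
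Suppose that $A:=\E[uu^\top]\succeq\mu I$ with $\mu>0$, and set $g:=\E[bu]$ and $\theta^*:=A^{-1}g$.
If $0<\epsilon<B$, $0<\eta<1$, and
\[
n\geq\frac{81B^2d^2}{\mu^3\epsilon^2}\log\frac{3d}{\eta},
\]
then, with probability at least $1-\eta$, every minimizer $\hat\theta$ of $\sum_i(b_i-\theta^\top u_i)^2$ satisfies $\norm{\hat\theta-\theta^*}<\epsilon$.
\end{lemma}

\begin{proof}
Dividing $b$ and $\epsilon$ by $B$, we may assume $B=1$.
Note that $\mu\leq A_{0,0}\leq1$.
The number $q:=\theta^{*\top}A\theta^*$ satisfies $q=\E[b\,u^\top\theta^*]\leq\sqrt q$ by Cauchy--Schwarz.
Thus $q\leq1$ and $\norm{\theta^*}\leq\mu^{-1/2}$.

Set $\hat A:=\frac1n\sum_iu_iu_i^\top$, $\hat g:=\frac1n\sum_ib_iu_i$, and $t:=2\epsilon\mu^{3/2}/(9d)$.
Together, $\hat A$ and $\hat g$ have $(d+1)(d+2)\leq3d^2$ entries.
By Hoeffding's inequality, all of them are within $t$ of their expectations, except with probability at most
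\[
6d^2\e^{-nt^2/2}\leq6d^2\Bigl(\frac{\eta}{3d}\Bigr)^2\leq\eta .
\]
When they are, $\norm{\hat g-g}$ and the Frobenius norm of $\hat A-A$ are both at most $(d+1)t\leq\epsilon\mu^{3/2}/3$.

Put $\Delta:=\hat\theta-\theta^*$.
The normal equations $\hat A\hat\theta=\hat g$ and $A\theta^*=g$ give $A\Delta=(\hat g-g)-(\hat A-A)(\theta^*+\Delta)$.
Therefore
\[
\norm{\Delta}\leq\frac{\norm{A\Delta}}{\mu}
\leq\frac{\epsilon\sqrt\mu}{3}\bigl(1+\mu^{-1/2}+\norm{\Delta}\bigr)
\leq\frac\epsilon3\bigl(2+\norm{\Delta}\bigr).
\]
Since $\epsilon<1$, we conclude that $\norm{\Delta}\leq2\epsilon/(3-\epsilon)<\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:ls} to $u=\sqrt\pi Z$ and $b=\sqrt\pi y$, with $B=M$.
The least-squares problem is then Eq.~\eqref{eq:lime}, with $A=\Sigma$ and $g=\Gamma$.
By Lemma~\ref{lem:sigma} we can take $\mu=\kappa/(3d^2)$, for which $81d^2\mu^{-3}=3^7d^8\e^{3/(2\nu^2)}$.
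\end{proof}

\subsection{Computation of $\beta^f$}
\label{sec:proof-beta}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
Permuting the words does not change the law of $(Z,\pi)$.
Hence $\Sigma_{0,0}=\alpha_0$, $\Sigma_{0,j}=\Sigma_{j,j}=\alpha_1$, and $\Sigma_{j,k}=\alpha_2$ for distinct $j,k\geq1$.
At $v=(0,1,-1,0,\ldots,0)^\top$ and at $v=(-d\alpha_1,\alpha_0,\ldots,\alpha_0)^\top$, the form $v^\top\Sigma v$ equals $2(\alpha_1-\alpha_2)$ and $d\alpha_0c_d$, respectively.
Both values are positive by Lemma~\ref{lem:sigma}.

Set $T:=\sum_{j=1}^d\beta_j^f$ and $G:=\sum_{j=1}^d\Gamma_j$.
The system $\Sigma\beta^f=\Gamma$ reads
\begin{align}
\alpha_0\beta^f_0+\alpha_1T&=\Gamma_0,\label{eq:row0}\\
\alpha_1\beta^f_0+\alpha_2T+(\alpha_1-\alpha_2)\beta^f_j&=\Gamma_j\qquad(1\leq j\leq d).\label{eq:rowj}
\end{align}
Summing Eq.~\eqref{eq:rowj} over $j$ gives $d\alpha_1\beta_0^f+\sigma_0T=G$.
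With Eq.~\eqref{eq:row0}, this is a $2\times2$ system of determinant $c_d$, so
\[
c_d\beta^f_0=\sigma_0\Gamma_0-\alpha_1G\qquad\text{and}\qquad c_dT=\alpha_0G-d\alpha_1\Gamma_0 .
\]
Substituting in Eq.~\eqref{eq:rowj}, we find
\[
c_d(\alpha_1-\alpha_2)\beta^f_j=-\alpha_1(\alpha_1-\alpha_2)\Gamma_0+c_d\Gamma_j+(\alpha_1^2-\alpha_0\alpha_2)G .
\]
These are the claimed formulas, since $\Gamma_0=\E[\pi y]$ and $\Gamma_j=\E[\pi z_jy]$.
\end{proof}

\section{Additional results}
\label{sec:additional}

The proof of the original result is now complete.
In this section, we obtain Theorem~\ref{th:refined} by applying Lemma~\ref{lem:ls} with more care.

\subsection{Influence of $d$}

\begin{lemma}[Dimension-free bound on $\Sigma$]
\label{lem:sigma-sharp}
We have $\Sigma\succeq\frac{\kappa}{12}I$.
\end{lemma}

\begin{proof}
The number $k=d-s$ of remaining words is uniform on $\{0,\ldots,d-1\}$, so $\E[k^2]=(d-1)(2d-1)/6$ and $\Var(k)=(d^2-1)/12$.
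For $j\geq1$, write $v_j=a+r_j$ with $\sum_jr_j=0$.
Then $v^\top Z=v_0+ak+h$, where $h:=\sum_jr_jz_j$.
By symmetry, $\E[h\mid k]=0$ and
\[
\E[h^2]=\E[z_1(1-z_2)]\,\norm{r}^2=\frac{\E[k(d-k)]}{d(d-1)}\norm{r}^2=\frac{d+1}{6d}\norm{r}^2 .
\]
Next, $q:=\E[(v_0+ak)^2]$ is at least $a^2\Var(k)\geq da^2/8$.
Minimizing over $a$ shows that it is also at least $v_0^2\Var(k)/\E[k^2]\geq v_0^2/4$.
Hence
\[
\norm{v}^2=v_0^2+da^2+\norm{r}^2\leq12q+6\E[h^2]\leq12\,\E[(v^\top Z)^2]\leq\frac{12}{\kappa}\,v^\top\Sigma v.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:refined}(i)]
Take $\mu=\kappa/12$ in the proof of Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
Apply Lemma~\ref{lem:sigma-sharp} to $v=(-d\alpha_1,\alpha_0,\ldots,\alpha_0)^\top$.
Since $\alpha_0\leq1$ and $\alpha_1\geq\kappa/4$, we get $c_d\geq\kappa^3d/192$.
A lower bound of order $d$ was conjectured in Remark~1 of the supplementary material of \citet{mg}.
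\end{remark}

\subsection{Influence of the bandwidth}

Write $\psi_s:=\psi(s/d)$, which decreases with $s$.
We bound $\Sigma$ from below and the responses from above by multiples of the same weight $\psi_2$, which then cancels.

\begin{lemma}[One or two deletions]
\label{lem:two}
We have $\Sigma\succeq\frac{\psi_2}{2d^3}I$.
\end{lemma}

\begin{proof}
Let $(J,K)$ be a uniform ordered pair of distinct words.
Let $V_1$ be the value of $v^\top Z$ when only $J$ is deleted, and $V_2$ its value when only $J$ and $K$ are deleted.
Keeping the outcomes with $s\leq2$ gives $v^\top\Sigma v\geq\psi_2Q/d$, where $Q:=\E[V_1^2]+\E[V_2^2]$.

Since $V_1-V_2=v_K$, we have $\sum_{j\geq1}v_j^2=d\,\E[(V_1-V_2)^2]\leq2dQ$.
Since $\E[V_m]=v_0+(1-m/d)\sum_{j\geq1}v_j$ for $m=1,2$, we have $v_0=(d-1)\E[V_2]-(d-2)\E[V_1]$, and so $v_0^2\leq2(d-1)^2Q$.
Adding the two bounds yields $\norm{v}^2\leq2d^2Q$.
\end{proof}

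\begin{lemma}[Shifted responses]
\label{lem:response}
If $|y|\leq M$, there is a deterministic $\gamma\in\R^{d+1}$ such that $\pi(y-\gamma^\top Z)^2\leq9\psi_2M^2$ for every outcome.
\end{lemma}

\begin{proof}
If $\psi_1\leq2\psi_2$, take $\gamma=0$.
Suppose now that $\psi_2/\psi_1<1/2$.
The function $-\log\psi(t)=(2-t-2\sqrt{1-t})/(2\nu^2)$ is convex, so the ratios $\psi_{s+1}/\psi_s$ are non-increasing, and $\psi_s\leq2^{2-s}\psi_2$ for $s\geq2$.
Let $y^{(j)}$ be the value of $y$ when only word $j$ is deleted, and define $\gamma$ by $\gamma^\top Z=\sum_jy^{(j)}(1-z_j)$.
If $s=1$, then $y-\gamma^\top Z=0$.
If $s\geq2$, then
\[
\pi(y-\gamma^\top Z)^2\leq2^{2-s}(s+1)^2\psi_2M^2\leq9\psi_2M^2.\qedhere
\]
\end{proof}

\begin{lemma}[Leverage scores]
\label{lem:leverage}
For every outcome, $\ell:=\pi Z^\top\Sigma^{-1}Z\leq2d^2$.
\end{lemma}

\begin{proof}
The matrix $\Sigma$ is invariant under permutations of the words, so $\ell$ is a non-negative function of $s$ alone.
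Each value of $s$ has probability $1/d$, and $\E[\ell]=\operatorname{tr}(\Sigma^{-1}\Sigma)=d+1$.
Hence $\ell\leq d(d+1)\leq2d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:refined}(ii)]
Set
\[
u:=\frac{\sqrt\pi}{\sqrt2\,d}\,\Sigma^{-1/2}Z\qquad\text{and}\qquad b:=\sqrt\pi\,(y-\gamma^\top Z).
\]
By Lemmas~\ref{lem:response} and~\ref{lem:leverage}, this pair satisfies the assumptions of Lemma~\ref{lem:ls} with $B=3M\sqrt{\psi_2}$ and $\mu=1/(2d^2)$.
Under the change of variables $\theta=\sqrt2\,d\,\Sigma^{1/2}(\beta-\gamma)$, we have $b-\theta^\top u=\sqrt\pi(y-\beta^\top Z)$.
Thus $\betahat$ corresponds to a minimizer $\hat\theta$, and $\beta^f$ corresponds to $\theta^*$.
By Lemma~\ref{lem:two},
\[
\norm{\hat\theta-\theta^*}\geq\sqrt{\psi_2/d}\ \norm{\betahat-\beta^f}.
\]
It therefore suffices to apply Lemma~\ref{lem:ls} with accuracy $\epsilon\sqrt{\psi_2/d}$, which is less than $B$.
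The required sample size is
\[
81\cdot9M^2\psi_2\cdot d^2\cdot(2d^2)^3\cdot\frac{d}{\psi_2\epsilon^2}\log\frac{3d}{\eta}
=18^3M^2d^9\,\frac{\log\frac{3d}{\eta}}{\epsilon^2}.\qedhere
\]
\end{proof}

\end{document}
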